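# Sparse CCA: A Short Proof of the Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Ma and Zhou showed that, if Planted Clique is hard, then sparse canonical coefficient vectors cannot be estimated consistently in polynomial time at certain sample sizes where exhaustive search succeeds. This paper gives a short proof of their theorem by a direct reduction. First, one Metropolis step per edge turns a block of the adjacency matrix into a Gaussian matrix. Second, that matrix serves as the coefficient matrix of a regression on a fresh Gaussian design, which produces a canonical pair model. Finally, the estimator is checked against unused edges by Chebyshev's inequality. The argument also locates the barrier up to logarithmic factors for unequal sparsity levels, and it recovers the accompanying lower bounds for sparse PCA.

## 1 Introduction

Given random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^m$, canonical correlation analysis (CCA) [8] looks for the most correlated pair of linear combinations $u'X$ and $v'Y$. In high dimensions one assumes that $u$ and $v$ have at most $s_u$ and $s_v$ nonzero entries. Let $\lambda$ be a lower bound on the correlation. In the Gaussian canonical pair model of [5], Gao, Ma and Zhou [7] found the minimax rate for $u$ and attained it in polynomial time when
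$$
n\ \ge\ C\,s_us_v\log(p+m)/\lambda^2. \tag{1}
$$
Their computational barrier, Theorem 5.1 of [7], says that such a condition cannot be dropped if Planted Clique is hard. That theorem is our subject; the estimation rates of [7] are not revisited. Related low-degree evidence appears in [9], and sparse CCA is used as a source of hardness in [13].

The proofs known to us pass through sparse PCA. Berthet and Rigollet [1] and Wang, Berthet and Samworth [12] reduced Planted Clique to sparse PCA over classes that include non-Gaussian laws. The argument in [7] aims at the Gaussian spiked model, using truncated Gaussian mixtures and a finite de Finetti theorem, and then maps sparse PCA to sparse CCA.

The simplest route we know replaces the first half of that argument with the reduction of Brennan, Bresler and Huleihel [4]. One runs a rejection sampler on every edge, applies a Haar rotation, and compares the rotated spike with a Gaussian vector. One then passes from estimation to testing and from PCA to CCA. Brennan and Bresler [2] refined the rotation and added further reductions to obtain tight bounds for sparse PCA.

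We address two questions. (1) Can the canonical pair model be reached from the graph directly? (2) How close to (1) does such a reduction come?

### 1.1 Main contributions

**A direct reduction.** The proof rests on two observations.

The first is that an edge can serve as the leading bit of the uniform variable in a Metropolis step [11] with proposal $z\mapsto\mu-z$. A fair bit leaves $N(0,1)$ exactly invariant, while a planted edge almost forces acceptance and so yields $N(\mu,1)$. No truncated density, normalizing constant or sampling loop is needed.

The second is that the rows of the resulting matrix can be mixed by a Gaussian matrix *which is kept as the first view $X$*. The output is then a rank-one regression, and hence already a canonical pair model. This removes the Haar rotation, the comparison of spherical and Gaussian vectors, and the intermediate PCA problem. Beyond elementary probability, we use only the standard bound on the norm of a Gaussian matrix.

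Several ingredients are borrowed. The off-diagonal block comes from [1], and entrywise Gaussianization from Ma and Wu [10]. Mixing across samples is the idea of [4]. Multiplying by a contraction and restoring the covariance with fresh noise is used in the Bernoulli rotations of [3]. The link between CCA and regression is exploited for estimation in [7], and validation on held-out data is standard. We have not found the two observations above in earlier work.

**A stronger conclusion.** The same proof gives hardness whenever $n\lambda^2\le s_us_v/(1000\log(s_u\vee s_v))$, for growing sparsity levels polynomially below $\sqrt n$. This matches (1) up to a factor $O(\log^2n)$, and it excludes even a constant correlation with $u$. For $s_u=s_v$, a detection barrier of this order up to polylogarithmic factors also follows by combining [2] with the PCA-to-CCA map of [7]. Here it requires no additional step.

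### 1.2 Organization

Section 2 sets up the problem. Section 3 states the lower bounds and the reduction, and Section 4 contains the proofs. Section 5 treats finite precision.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $x\vee y=\max(x,y)$ and $x\wedge y=\min(x,y)$. A prime denotes transposition. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$. The number of nonzero entries of a vector $a$ is $|a|$, and $P_a$ is the projection onto its span. A *standard Gaussian* matrix has i.i.d. $N(0,1)$ entries, and $\phi$ is the $N(0,1)$ density. Laws are denoted by $\mathcal L$ and total variation distance by $\mathsf{TV}$.

## 2 Problem Formulation

### 2.1 Parameter space

Only rank one is needed. As in [7], the class $\mathcal P(n,s_u,s_v,p,m,1,\lambda;M)$ consists of the laws of $n$ i.i.d. centered jointly Gaussian pairs $(X_i,Y_i)\in\mathbb R^p\times\mathbb R^m$ such that
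$$
\Sigma_{xy}=\lambda_1\Sigma_xuv'\Sigma_y,\qquad u'\Sigma_xu=v'\Sigma_yv=1, \tag{2}
$$
where $|u|\le s_u$, $|v|\le s_v$, $\lambda\le\lambda_1\le1-M^{-1}$, and the eigenvalues of $\Sigma_x$ and $\Sigma_y$ lie in $[M^{-1},M]$. The constant $M>1$ is fixed. The other parameters may depend on $n$ and are known to all algorithms.

### 2.2 Prediction loss

The loss is $L(\hat u,u)=\min_{\pm}\|\Sigma_x^{1/2}(u\pm\hat u)\|^2$. Put $w=\hat u/\|\hat u\|$, with $w=0$ if $\hat u=0$. When $\Sigma_x=I_p$, the loss is at least the squared distance from the unit vector $u$ to the span of $\hat u$. Thus
$$
L(\hat u,u)\ \ge\ 1-(w'u)^2. \tag{3}
$$

### 2.3 Planted Clique

Let $A\in\{0,1\}^{N\times N}$ be the adjacency matrix of a random graph in which all pairs inside a set $K\subset[N]$ are joined, and every other pair is joined independently with probability $1/2$. Under $H_0$ the set $K$ is empty. Under $H_1$ it is a uniformly random set of size $k$. We use the same hardness assumption as [7].

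**Hypothesis A.** *If $\limsup_{N}\log k/\log N<1/2$, then every randomized polynomial-time test $\psi$ satisfies*
$$
\liminf_{N\to\infty}\big(\mathbb P_{H_0}\psi+\mathbb P_{H_1}(1-\psi)\big)\ge 2/3.
$$

Until Section 5 we work, like Theorem 5.1 of [7], in the real-number model. Arithmetic operations, square roots, logarithms and draws of uniform or Gaussian variables have unit cost.

## 3 Computational Lower Bounds

### 3.1 Hardness of sparse CCA

The result to be proved is the following.

**Theorem 3.1** ([7, Theorem 5.1]). *Assume Hypothesis A. Let $p=m$ with $2n\le p\le n^\kappa$ for a constant $\kappa>1$. Let $s_u=s_v$ with $n(\log n)^5\le cs_u^4$ for a small constant $c>0$, and let $\lambda=s_us_v/(7290\,n\log^2(12n))$. Suppose that for some $\delta\in(0,1)$,*
$$
\liminf_{n\to\infty}\frac{(s_us_v)^{1-\delta}\log(p+m)}{n\lambda^2}>0. \tag{4}
$$
*Then every randomized polynomial-time estimator $\hat u$ satisfies*
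$$
\liminf_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P(n,s_u,s_v,p,m,1,\lambda;3)}\mathbb P\Big\{L(\hat u,u)>\frac1{300}\Big\}>\frac14 .
$$

It is a special case of the next theorem. From now on $k=s_u\vee s_v$, and we consider the regime
$$
n\le p,m\le n^\kappa,\qquad s_u\wedge s_v\to\infty,\qquad \limsup_{n\to\infty}\frac{\log k}{\log n}<\frac12 . \tag{5}
$$

**Theorem 3.2.** *Assume Hypothesis A and (5). Suppose that for all large $n$,*
$$
n\lambda^2\le\frac{s_us_v}{1000\log k}. \tag{6}
$$
*Then for all fixed $M>1$ and $\varepsilon\in(0,1)$, every randomized polynomial-time estimator $\hat u$ satisfies*
$$
\liminf_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P(n,s_u,s_v,p,m,1,\lambda;M)}\mathbb P\{L(\hat u,u)>1-\varepsilon\}\ge\frac23 .
$$

The reduction uses a graph on $N=2n$ vertices. Set $d_u=\lceil ns_u/k\rceil$ and $d_v=\lceil ns_v/k\rceil$. Both are at most $n$, and both equal $n$ in the setting of Theorem 3.1. All random draws below use fresh randomness.

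---

**Algorithm 1: Reduction from Planted Clique to Sparse CCA**

**Input:** an adjacency matrix $A\in\{0,1\}^{2n\times2n}$, an estimator $\hat u$, and a number $\mu>0$.

**Output:** a test of $H_0$ against $H_1$.

1. **Gaussianization.** Form $D\in\{0,1\}^{n\times m}$ by setting $D_{ij}=A_{i,n+j}$ for $i\le d_u$, $j\le d_v$, and filling the other entries with fair coins. For each $(i,j)$ draw $Z_{ij}\sim N(0,1)$. Draw $U_{ij}$ uniformly from $(0,\frac12)$ if $D_{ij}=1$, and from $(\frac12,1)$ if $D_{ij}=0$. Set
$$
B_{ij}=\begin{cases}\mu-Z_{ij}&\text{if }\ \log U_{ij}\le \mu Z_{ij}-\mu^2/2,\\ Z_{ij}&\text{otherwise.}\end{cases} \tag{7}
$$

2. **Regression.** Draw standard Gaussian matrices $X\in\mathbb R^{n\times p}$ and $E\in\mathbb R^{n\times m}$. Let $G$ consist of the first $n$ columns of $X/(3\sqrt n)$. If $I_n-GG'$ is positive definite, factor it as $HH'$ with $H\in\mathbb R^{n\times n}$, for instance by Cholesky's method. Otherwise let $H=0$. Set
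$$
Y=GB+HE. \tag{8}
$$

3. **Test construction.** Compute $\hat u$ from the $n$ rows of $(X,Y)$, and normalize it to $w$ as in Section 2.2. Reject $H_0$ if
$$
T=2\sum_{i<j\le d_u}w_iw_j(2A_{ij}-1)\ \ge\ \sqrt{s_u}. \tag{9}
$$

---

To see how the reduction works, mark the clique vertices on the two sides by $a\in\{0,1\}^n$ and $b\in\{0,1\}^m$:
$$
a_i=\mathbf 1\{i\le d_u,\ i\in K\},\qquad b_j=\mathbf 1\{j\le d_v,\ n+j\in K\}.
$$
We pad $a$ with zeros when it is used as a vector in $\mathbb R^p$. Outside an event of small probability, Step 1 produces $\mu ab'$ plus white noise. Step 2 turns the signal into a multiple of $Xab'$ and keeps the noise white, so that $u$ is proportional to $a$. A good estimator therefore puts substantial weight on clique vertices, which Step 3 detects using edges the estimator has not seen.

**Remark 3.1.** Some mixing, as in Step 2, appears to be missing from the original reduction. The proof of Lemma 7.3 in the arXiv supplement of [7] identifies the spiked Gaussian law with a mixture whose coordinates are conditionally independent and symmetric. Such a mixture has diagonal covariance, so we could not verify that step. This is a further reason to compare our proof with the route through [4]. No lemma of either paper is used below.

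### 3.2 Hardness of sparse PCA

Let $\mathcal Q(n,s,p,\lambda)$ be the class of laws of $n$ i.i.d. draws from $N_p(0,I_p+\tau\theta\theta')$, where $\|\theta\|=1$, $|\theta|\le s$ and $\tau\in[\lambda,3\lambda]$. Let $\mathbb Q_0$ be the law with $\tau=0$. Discarding $X$ in Algorithm 1 gives the following result, which contains Theorems 5.3 and 5.4 of [7].

**Theorem 3.3.** *Assume Hypothesis A and (5) with $m=p$ and $s_u=s_v=s$. Let $0<\lambda\le s^2/(900\,n\log s)$ and fix $\varepsilon\in(0,1)$. Then all randomized polynomial-time estimators $\hat\theta$ and tests $\varphi$ satisfy*
$$
\liminf_{n\to\infty}\sup_{\mathbb Q\in\mathcal Q(n,s,p,\lambda)}\mathbb Q\big\{\|P_{\hat\theta}-P_\theta\|_{\rm F}^2>1-\varepsilon\big\}\ge\frac23,
$$
$$
\liminf_{n\to\infty}\Big(\mathbb Q_0\varphi+\sup_{\mathbb Q\in\mathcal Q(n,s,p,\lambda)}\mathbb Q(1-\varphi)\Big)\ge\frac23 .
$$

## 4 Proofs

### 4.1 Proof of Theorem 3.2

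We need two lemmas, both proved in Section 4.3. Let $\mathbb P_{a,b}$ be the law of $n$ i.i.d. pairs
$$
X_i\sim N_p(0,I_p),\qquad Y_i=\frac{\mu}{3\sqrt n}\,(a'X_i)\,b+\zeta_i, \tag{10}
$$
where $\zeta_i\sim N_m(0,I_m)$ is independent of $X_i$. The first lemma identifies the output of Steps 1 and 2.

**Lemma 4.1.** *Let $k\ge2$ and $0<\mu\le1/(4\sqrt{\log k})$. For every set $K$ of at most $k$ vertices,*
$$
\mathsf{TV}\big(\mathcal L(X,Y\mid K),\ \mathbb P_{a,b}\big)\le k^{-1}+e^{-n/2}.
$$

The second gives the moments of the test statistic.

**Lemma 4.2.** *Conditionally on $K$ and $w$, the statistic $T$ has variance at most $2$. Its conditional mean is $0$ under $H_0$ and at least $(w'a)^2-1$ under $H_1$.*

*Proof of Theorem 3.2.* Let $\psi$ be the test of Algorithm 1 with $\mu=1/(4\sqrt{\log k})$, and let $\beta_n$ be the supremum in the theorem. We first show that $\mathbb P_{a,b}$ typically lies in the parameter space, and then bound the errors of $\psi$.

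**Step 1.** Call $K$ *typical* if $|a|/s_u$ and $|b|/s_v$ both lie in $[0.4,0.6]$. Under $H_1$, the count $|a|$ is hypergeometric, with mean $kd_u/(2n)=s_u/2+O(1)$ and variance at most its mean. The same holds for $|b|$ with $s_v$ in place of $s_u$. By Chebyshev's inequality, $K$ is typical with probability $1-o(1)$.

For typical $K$, put
$$
u=\frac a{\|a\|},\qquad\theta=\frac b{\|b\|},\qquad \tau=\frac{\mu^2|a||b|}{9n}\in\Big[\frac{4\mu^2s_us_v}{225\,n},\ \frac{\mu^2s_us_v}{25\,n}\Big]. \tag{11}
$$
By (10), the covariances under $\mathbb P_{a,b}$ are
$$
\Sigma_x=I_p,\qquad\Sigma_y=I_m+\tau\theta\theta',\qquad\Sigma_{xy}=\sqrt\tau\,u\theta'. \tag{12}
$$
This is the model (2) with $v=\theta/\sqrt{1+\tau}$ and $\lambda_1^2=\tau/(1+\tau)$, and clearly $|u|\le s_u$ and $|v|\le s_v$. Since $k^2=o(n)$, we have $\tau\to0$ uniformly over typical $K$. For large $n$ the constraints involving $M$ therefore hold, and by (11) and (6),
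$$
\lambda_1^2\ge0.9\,\tau\ge\frac{s_us_v}{1000\,n\log k}\ge\lambda^2 .
$$
Hence $\mathbb P_{a,b}$ belongs to the parameter space. By (3) and Lemma 4.1, every typical $K$ satisfies
$$
\mathbb P\{(w'u)^2<\varepsilon\mid K\}\le\beta_n+k^{-1}+e^{-n/2}. \tag{13}
$$

**Step 2.** Lemma 4.2 and Chebyshev's inequality give $\mathbb P_{H_0}\psi\le2/s_u$.

Under $H_1$, suppose that $K$ is typical and $(w'u)^2\ge\varepsilon$. The conditional mean of $T$ is then at least $0.4\,\varepsilon s_u-1$, which exceeds $2\sqrt{s_u}$ for large $n$. So the conditional probability of accepting $H_0$ is at most $2/s_u$. Together with (13), this gives
$$
\mathbb P_{H_0}\psi+\mathbb P_{H_1}(1-\psi)\le\beta_n+o(1).
$$
By (5), the test runs in time polynomial in $N=2n$, and $\limsup\log k/\log N<1/2$. Hypothesis A, restricted to even $N$, yields $\liminf\beta_n\ge2/3$. ∎

### 4.2 Proofs of Theorems 3.1 and 3.3

*Proof of Theorem 3.1.* Write $s=s_u=s_v$. The condition $n(\log n)^5\le cs^4$ forces $s\to\infty$. Substituting $\lambda$ into (4) gives $s^{2+2\delta}=O(n\log^5n)$, so (5) holds. Moreover,
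$$
\frac{n\lambda^2\log s}{s^2}=\frac{s^2\log s}{7290^2\,n\log^4(12n)}\to0,
$$
so (6) holds. Apply Theorem 3.2 with $M=3$ and $\varepsilon=1/2$. ∎

*Proof of Theorem 3.3.* Run Steps 1 and 2 of Algorithm 1 with $\mu=7.5\sqrt{n\lambda}/s$, which is at most $1/(4\sqrt{\log s})$. For typical $K$, (11) gives $\tau\in[\lambda,9\lambda/4]$. By (12), the $Y$-marginal of $\mathbb P_{a,b}$ then lies in $\mathcal Q(n,s,p,\lambda)$. For empty $K$ it equals $\mathbb Q_0$. The testing bound follows from Lemma 4.1 and Hypothesis A applied to $\varphi(Y)$.

For estimation, let $w$ be the normalization of $\hat\theta(Y)$, and use $A_{n+i,n+j}$ in place of $A_{ij}$ in (9). Lemma 4.2 then holds, by the same proof, with $b$ in place of $a$. The loss $\|P_{\hat\theta}-P_\theta\|_{\rm F}^2$ equals $2-2(w'\theta)^2$, or $1$ if $\hat\theta=0$, so it is at least $1-(w'\theta)^2$. Thus (13) and Step 2 of the proof of Theorem 3.2 apply with $\theta$ in place of $u$. ∎

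Theorems 5.3 and 5.4 of [7] take $\lambda=s^2/(2430\,n\log^2(12n))$, and their hypotheses force $s\to\infty$ and $s^{2+\delta}=O(n\log^5n)$. They are therefore special cases of Theorem 3.3.

### 4.3 Proofs of technical lemmas

We use one quoted fact [6, Theorem II.13]: an $n\times n$ standard Gaussian matrix $\Gamma$ satisfies
$$
\mathbb P\{\|\Gamma\|_{\rm op}\ge2\sqrt n+x\}\le e^{-x^2/2}\qquad\text{for all }x>0. \tag{14}
$$

*Proof of Lemma 4.1.* Condition on $K$. The triples $(D_{ij},U_{ij},Z_{ij})$ are then independent. Call the first case of (7) a *reflection*. It occurs exactly when $U_{ij}\le\phi(\mu-Z_{ij})/\phi(Z_{ij})$.

Suppose $a_ib_j=0$. Then $D_{ij}$ is a fair coin, so $U_{ij}$ is uniform on $(0,1)$ and independent of $Z_{ij}$. On the event of reflection, $Z_{ij}$ has sub-probability density $q(z)=\phi(z)\wedge\phi(\mu-z)$. Since $q(\mu-z)=q(z)$, the density of $B_{ij}$ is
$$
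\phi(z)-q(z)+q(\mu-z)=\phi(z).
$$

Suppose $a_ib_j=1$. Then $U_{ij}<1/2$, so reflection occurs unless $Z_{ij}<-x$, where $x=(\log2)/\mu-\mu/2>0$. As $x^2\ge(\log2)^2/\mu^2-\log2$, the exception has probability at most
$$
\tfrac12e^{-x^2/2}\le e^{-(\log2)^2/(2\mu^2)}\le k^{-8(\log 2)^2}\le k^{-3}.
$$

Define $B^*$ from $B$ by putting $\mu-Z_{ij}$ in each of the at most $k^2$ positions with $a_ib_j=1$. We have shown that
$$
\mathbb P\{B\ne B^*\}\le k^{-1},\qquad B^*=\mu ab'+\Xi,
$$
where $\Xi$ is standard Gaussian and independent of $(X,E)$. Replacing $B$ by $B^*$ in (8) gives
$$
Y^*=\frac{\mu}{3\sqrt n}\,Xab'+(G\,\Xi+HE).
$$
Given any $X$ with $\|G\|_{\rm op}<1$, the columns of $G\,\Xi+HE$ are independent centered Gaussian vectors with covariance $GG'+HH'=I_n$. For such $X$, the conditional law of $Y^*$ is exactly the one in (10). By (14), the remaining values of $X$ have probability at most $e^{-n/2}$. Adding the two exceptional probabilities proves the lemma. ∎

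*Proof of Lemma 4.2.* The vector $w$ depends on the graph only through edges between $[n]$ and its complement. Given $K$ and $w$, the signs $2A_{ij}-1$ with $i<j\le d_u$ are therefore independent. They equal $1$ when $a_ia_j=1$ and are uniform on $\{\pm1\}$ otherwise. Hence
$$
\mathbb E(T\mid K,w)=(w'a)^2-\sum_ia_iw_i^2,\qquad \operatorname{Var}(T\mid K,w)\le4\sum_{i<j}w_i^2w_j^2\le2\|w\|^4 .
$$
The claims follow because $\|w\|\le1$, and $a=0$ under $H_0$. ∎

## 5 Discretization

The supplement of [7] also states the barrier for probabilistic Turing machines that receive the rounded data $[x]_t=2^{-t}\lfloor2^tx\rfloor$, with $t$ of order $\log n$. That version follows from the same reduction.

**Proposition 5.1.** *Let $t=O(\log n)$ be a positive integer. Theorems 3.1–3.3 hold for data rounded entrywise by $[\cdot]_t$, with polynomial time understood in the Turing model both in the conclusions and in Hypothesis A.*

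*Proof.* A procedure applied to rounded data is in particular a function of the unrounded data, so the error bounds of Section 4 apply to it. The statistic $T$ is a rational function of the estimator's output, so (9) can be decided exactly. It remains to compute $([X]_t,[Y]_t)$ correctly with probability $1-o(1)$ in polynomial time. Call an error *negligible* if it is $O(e^{-c'n})$ for some constant $c'>0$.

Represent each uniform variable by an infinite string of fair bits, and each Gaussian variable by the Box–Muller transform of two uniforms. There are polynomially many underlying uniforms. For a large constant $C$, they all lie in $[n^{-C},1-n^{-C}]$ with probability $1-o(1)$, and on that range the transform has a polynomially bounded Lipschitz constant. Reading $n$ bits of each string, the machine thus obtains $X$, $E$, $Z$, $U$ and all the numbers $e^{\mu Z_{ij}-\mu^2/2}$ with negligible error. Given $D$ and $Z$, each $U_{ij}$ has density at most $2$. Hence all comparisons in (7) are decided correctly with probability $1-o(1)$.

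In Step 2 of Algorithm 1, choose the factor $H=(I_n-GG')^{1/2}$. By (14), $\|G\|_{\rm op}\le5/6$ with probability $1-o(1)$. In that case the first $n$ terms of the binomial series give $H$ with negligible error, and so $Y$ is also obtained with negligible error.

Rounding can now fail only if some entry of $(X,Y)$ lies within a negligible distance $\eta$ of $2^{-t}\mathbb Z$. Under $\mathbb P_{a,b}$ every entry is Gaussian with variance at least $1$, so this event has probability $O(n(p+m)2^t\eta)=o(1)$. Lemma 4.1 transfers this bound to $(X,Y)$. ∎
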